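# Understanding When a Larger Critic Removes the Pathologies of Approximate Policy Evaluation and Greedification

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning algorithms that alternate on-policy evaluation with greedification can converge to the worst policy. The known examples use small, fixed function approximators, which leaves open whether a larger critic with a learned representation removes the problem. We study this for least-squares critics that may use any network and pay a price for each unit. We first determine exactly how much bias such a critic can introduce, and which policies can be made fixed points by changing the timing of rewards. The answer depends on how hard it is to infer the agent's past actions from its present state. We then show that, for efficiently simulable dynamics, a critic of polynomial size suffices for all bounded rewards *if and only if one-way functions do not exist*. If they do not, actor-critic follows the true gradient up to a small error, however badly the value function is approximated. If they do, there is a two-step problem on which every well-fitted critic of polynomial size leads to the worst policy. This holds for state-values with any amount of bootstrapping, including none, and for bootstrapped action-values. Monte Carlo action-values are the one exception. With them, approximate policy iteration becomes near-optimal at a critic size that depends on the optimal policy and the horizon, but not on the number of states.

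## 1 Introduction

Value-based reinforcement learning (RL) is routinely applied to problems whose value functions no practical network could represent, and little is known about when this is safe. Gordon (1996), de Farias & Van Roy (2000) and Bertsekas (2011) showed that on-policy evaluation with greedification can oscillate. Young & Sutton (2020) showed that it can converge to the worst policy, even when the optimal policy is representable and every deterministic policy can be evaluated exactly on the states it visits. Their three counterexamples differ only in the timing of the rewards. Gopalan & Thoppe (2022) established similar behaviour for linear DQN.

These examples fix a small approximator in advance. Young and Sutton expect the issue to matter whenever the world is larger than the agent, and they suggest representation learning as a remedy. Suppose, then, that the critic may learn any representation and that we keep enlarging it. At what size do the pathologies disappear? The obvious answer, the size needed to represent the value function, is of no use in a large world.

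We show that the relevant size is that of a different function, which predicts the agent's *past* from its present state. Theorem 1 makes this exact for every environment. Theorem 2, our main result, shows that polynomial size is always enough precisely when one-way functions do not exist. So any efficiently simulable family of environments that defeats scaling yields a one-way function, and every one-way function yields such a family. Theorem 3 gives an unconditional guarantee for Monte Carlo (MC) action-values. None of our guarantees assumes that a value function can be approximated.

The closest earlier result is the compatible function approximation theorem (Sutton et al., 2000; Konda & Tsitsiklis, 2000), used for state-aggregation by Russo (2020) and for very wide networks by Wang et al. (2019). It gives a sufficient condition on the features of an action-value critic. Wen et al. (2021) express the bias of actor-critic through Bellman residuals, and Xie & Jiang (2020) do the same for performance loss. The identity in Step 1 of Theorem 1 extends these formulas. Backward-looking quantities like ours also appear in Morimura et al. (2010) and Harutyunyan et al. (2019). What Theorem 1 adds is an exact converse, valid for nonlinear approximators.

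We also borrow from outside RL. Błasiok et al. (2023) showed that size-penalized least squares leaves a residual nearly uncorrelated with every small network, and we use their argument. Prediction by inverting a sampler goes back to Impagliazzo & Luby (1989) and Impagliazzo & Levin (1990). Our counterexample combines the surrogate paradox (Chen et al., 2007) with the bit commitment of Naor (1991). Golowich et al. (2024) used cryptography to show that exploration is hard. In our counterexample exploration is trivial, and MC policy-gradient succeeds.

## 2 Background

We consider finite Markov decision processes (MDPs) whose episodes last $H$ steps. States are bit strings that include the time step, and every state is reachable. The available actions depend only on the time step, and there are at most $m$ of them. The return is $G_t=\sum_{j=t}^{H-1}R_{j+1}$. We write $J(\pi)=\mathbb E_\pi[G_0]$, and $v_\pi,q_\pi$ for the value functions. The probabilities that an episode visits $s$ and $(s,a)$ are $\mu_\pi(s)$ and $\mu_\pi(s,a)$.

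Let $0<\epsilon<1/m$. A policy is *$\epsilon$-soft* if it gives each available action probability at least $\epsilon$. The agent's policy $\pi$ is always $\epsilon$-soft. It is *greedy* for $\hat q$ if it maximizes $\sum_a\pi(a|s)\hat q(s,a)$ at every state among $\epsilon$-soft policies.

A critic is a function $f$ of $X_t$, with $f(X_H)=0$. Its *look-ahead values* $\hat q$ are as follows.

- For a **state-value** critic, $X_t=S_t$ and $\hat q(s,a)=\mathbb E[R_{t+1}+f(S_{t+1})\mid S_t=s,A_t=a]$.
- For an **action-value** critic, $X_t=(S_t,A_t)$ and $\hat q=f$.

We use the on-policy inner product $\langle f,g\rangle=\sum_x\mu_\pi(x)f(x)g(x)$. For $\lambda\in[0,1]$, define the $\lambda$-return and its expectation by

$$G^\lambda_t=R_{t+1}+(1-\lambda)f(X_{t+1})+\lambda G^\lambda_{t+1},\qquad y_f(x)=\mathbb E_\pi[G^\lambda_t\mid X_t=x],$$

with $G_H^\lambda=0$. Thus $\lambda=1$ is MC evaluation and $\lambda=0$ is one-step bootstrapping.

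A *one-way function* is a sequence of Boolean circuits $F_n$ of size $\mathrm{poly}(n)$, indexed by an infinite set $I$, with the following property. Given $F_n(U)$ for uniform $U$, any sequence of polynomial-size circuits finds a preimage with probability $n^{-\omega(1)}$ along $I$. This is the non-uniform, infinitely-often form of the usual definition. A *$\delta$-inverter* for $F$ is a randomized circuit $M$ such that $(M(F(U)),F(U))$ is within total variation distance $\delta$ of $(U,F(U))$.

We use three published results. The first two are proved by reductions that treat each $n$ separately, so they hold along any index set.

**Fact 1** (Impagliazzo & Luby, 1989; Yao, 1982). If $F_n$ has size at most $n$, and the size of its smallest $1/n$-inverter grows faster than every polynomial along $I$, then one-way functions exist.

**Fact 2** (Håstad et al., 1999). Given a one-way function, there are polynomial-size circuits $\mathrm{Gen}_n:\{0,1\}^k\to\{0,1\}^{3k}$, with $k=k(n)$, whose output every sequence of polynomial-size circuits distinguishes from uniform with advantage only $n^{-\omega(1)}$ along $I$.

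**Fact 3** (Muroga et al., 1961). Every linear threshold function of $d$ bits can be realized with integer weights of $O(d\log d)$ bits.

## 3 The Issue with Scaling Up the Critic

We describe an approximator by a function $\operatorname{size}(\cdot)\in[0,\infty]$ satisfying

$$\operatorname{size}(0)=0,\qquad \operatorname{size}(f+\alpha g)\le\operatorname{size}(f)+\operatorname{size}(g)\quad\text{for all real }\alpha.$$

Given a price $\kappa>0$, we call $f$ a *fitted critic* for $\pi$ if

$$f\in\operatorname*{argmin}_g\ \|y_f-g\|^2+\kappa\operatorname{size}(g).\tag{1}$$

Its *residual* is $e=y_f-f$. Algorithm 1 uses a fitted critic in approximate policy iteration (API) or actor-critic (AC).

**Algorithm 1** On-policy evaluation with greedification

```
repeat
    f ← a fitted critic for π
    q̂ ← the look-ahead values of f
    API:  π ← a greedy policy for q̂
    AC:   w ← w + α Σ μ_π(s,a) ∇ log π_w(a|s) q̂(s,a)
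```

Linear function approximation is the case where size is zero on a subspace and infinite elsewhere. Our main case is that of *threshold networks*, which can learn any representation. There is one network for each time step. Each unit applies a linear threshold, with real weights, to the state bits and the earlier units. The output is a linear combination of the units, with separate coefficients for each action in an action-value critic. The size of $f$ is the least total number of units that computes it. Every Boolean gate is such a unit. **Outside Theorem 1 and its linear illustration, size always refers to threshold networks.**

**Lemma 1.** Fitted critics exist. If all rewards lie in $[-1,1]$, each fitted critic satisfies
$$\|e\|\le H^{3/2},\qquad \|q_\pi-\hat q\|\le2H^{3/2},\qquad \operatorname{size}(f)\le H^3/\kappa.$$

*Proof.* Equation (1) splits over time steps, and the target at step $t$ depends only on later parts of $f$. The functions of bounded size form a finite union of subspaces, so we can minimize backward in time.

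Write $f_t,y_t,e_t$ for restrictions to step $t$. Rescaling does not increase size, so $\langle e_t,f_t\rangle=0$. Hence $\|f_t\|$ and $\|e_t\|$ are at most $\|y_t\|$. Conditional expectation does not increase on-policy norms, so
$$\|y_t\|\le1+(1-\lambda)\|f_{t+1}\|+\lambda\|y_{t+1}\|\le 1+\|y_{t+1}\|.$$
Thus $\|y_t\|\le H-t$, and likewise $\|\hat q_t\|\le H-t$. The first two bounds follow. Comparing $f$ with $0$ in (1) gives the third. ∎

Scaling up the critic means lowering $\kappa$. The next example shows that this can fail to help.

### Worst-Case Counterexample at Every Size

Call distributions $\mathcal D_l,\mathcal D_r$ on bit strings *$(N,\delta)$-hiding* if their supports are disjoint and, for every $g$ of size at most $N$ and every real $\tau$, the probabilities they give to $\{g>\tau\}$ differ by at most $\delta$.

Let $\ell=0$ for a state-value critic, and $\ell=\lambda<1$ for an action-value critic. Put
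$$\Delta=(1-\ell)/8,\qquad b=\tfrac12+\Delta,\qquad \delta=(\Delta\sqrt\epsilon/11)^4.$$

In the start state $\mathsf A$ the agent takes action $a\in\{l,r\}$ and receives no reward. The next state is a pair $(C,Y)$, whose parts are independent given $a$. The bit $C$ equals $1$ with probability $3/4$ after $r$ and $1/4$ after $l$. The string $Y$ is drawn from $\mathcal D_a$. There is then a single action, which ends the episode with reward
$$v(C,Y)=b\,\mathbb 1[Y\in\operatorname{supp}\mathcal D_r]-C.$$
We write $\rho=\pi(r|\mathsf A)$.

**Proposition 1.** Let the pair be $(N,\delta)$-hiding and $\rho\in[\epsilon,1-\epsilon]$. Let $f$ be any critic whose second-step part $f_1$ has size at most $N$. Suppose its squared on-policy error at each step is at most $\delta$ above that of the best lookup table, indexed by $X_0$ at the first step and by $C$ at the second. Then
$$q_\pi(\mathsf A,r)-q_\pi(\mathsf A,l)=\Delta,\qquad \hat q(\mathsf A,r)-\hat q(\mathsf A,l)\le-\Delta.$$
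Every fitted critic with $1/N\le\kappa\le\delta/2$ meets these conditions.

*Proof.* Write $\mathbb E_a$ for expectation after action $a$, and $\mathbb E=\rho\mathbb E_r+(1-\rho)\mathbb E_l$. The true gap is $\mathbb E_rv-\mathbb E_lv=b-\frac12=\Delta$.

Let $p_c=\Pr(a=r\mid C=c)$. Then $p_1=3\rho/(1+2\rho)$ and $p_0=\rho/(3-2\rho)$, so
$$p_1-p_0=\frac{8\rho(1-\rho)}{3+4\rho(1-\rho)}\le\frac12.$$
The best table on $C$ is $u=bp_C-C$. Since $b\le5/8$,
$$\mathbb E_ru-\mathbb E_lu=\tfrac12\big(b(p_1-p_0)-1\big)\le-\tfrac{11}{32}.$$

We next show that $f_1$ is close to $u$. Let $z=v-u=b(\mathbb 1[a=r]-p_C)$. For a set $\Omega$ of second states, with sections $\Omega_c=\{y:(c,y)\in\Omega\}$,
$$\mathbb E[z\mathbb 1_\Omega]=b\sum_c\Pr(C=c)\,p_c(1-p_c)\big(\mathcal D_r(\Omega_c)-\mathcal D_l(\Omega_c)\big).$$
This is at most $\delta/4$ in absolute value when $\Omega$ is $\{f_1>\tau\}$ or $\{f_1<-\tau\}$. The error condition gives $\mathbb E(v-f_1)^2\le1$, hence $\mathbb Ef_1^2\le4$. Using $|z|\le1$ and Markov's inequality,
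$$\mathbb E[zf_1]=\int_0^\infty\mathbb E\big[z(\mathbb 1[f_1>\tau]-\mathbb 1[f_1<-\tau])\big]\,d\tau\le\int_0^\infty\min(\delta,4/\tau^2)\,d\tau=4\sqrt\delta.$$
Since $\mathbb E[zu]=0$,
$$\mathbb E(v-f_1)^2=\mathbb Ez^2+\mathbb E(u-f_1)^2-2\mathbb E[zf_1].$$
Therefore $\mathbb E(u-f_1)^2\le\delta+8\sqrt\delta\le9\sqrt\delta$. It follows that $|\mathbb E_af_1-\mathbb E_au|\le3\delta^{1/4}/\sqrt\epsilon$ for both actions.

For either type of critic, $\hat q(\mathsf A,a)$ is within $\sqrt{\delta/\epsilon}$ of $\ell\,\mathbb E_av+(1-\ell)\mathbb E_af_1$. The look-ahead gap is thus at most
$$\ell\Delta-\tfrac{11}{32}(1-\ell)+8\delta^{1/4}/\sqrt\epsilon\le\Delta-\tfrac{11}4\Delta+\tfrac8{11}\Delta\le-\Delta.$$

Finally, each table needs at most two units, so a fitted critic has excess error at most $2\kappa\le\delta$. Also $\operatorname{size}(f_1)\le\mathbb Ev^2/\kappa\le N$. ∎

From any initial policy, API therefore moves to the worst policy $\rho=\epsilon$ in one round and stays there. AC decreases $\rho$ at least as fast as MC policy-gradient increases it. It makes no difference how the critic was trained. As in Young and Sutton's example, the table on $C$ evaluates each deterministic policy exactly, and the optimal policy is greedy for a tiny critic.

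**Proposition 2.**

(i) For all $N$ and $\delta$ there is an $(N,\delta)$-hiding pair supported on $\mathrm{poly}(N,1/\delta)$ strings.

(ii) If one-way functions exist, there are pairs sampled by circuits of size $\mathrm{poly}(n)$ that are $(N(n),\delta)$-hiding for every polynomial $N$, every fixed $\delta>0$ and all large $n\in I$.

*Proof.* By Fact 3, if $g$ has size at most $N$ and $d$ input bits, then $\{g>\tau\}$ is decided by a Boolean circuit of size $\mathrm{poly}(N,d)$.

(i) Choose $\phi:\{0,1\}^d\to\{0,1\}$ at random. Let $Y=(i,\phi(i)\oplus\mathbb 1[a=r])$ with $i$ uniform. By Hoeffding's inequality, a fixed circuit has advantage above $\delta$ with probability at most $2\exp(-2^d\delta^2/2)$. There are $2^{\mathrm{poly}(N,d)}$ relevant circuits, so a union bound succeeds with $2^d=\mathrm{poly}(N,1/\delta)$.

(ii) Take $\mathrm{Gen}_n$ from Fact 2. Since $2^{2k}<2^{3k}$, some string $z$ is not of the form $\mathrm{Gen}_n(u)\oplus\mathrm{Gen}_n(u')$. Let $\mathcal D_l$ and $\mathcal D_r$ be the laws of $\mathrm{Gen}_n(U)$ and $\mathrm{Gen}_n(U)\oplus z$. Their supports are disjoint, and each is indistinguishable from uniform. ∎

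In (ii) the whole environment is a short program, which computes the reward by remembering the action. The critic may be larger than that program by any polynomial. If the bonus $b$ were paid one step earlier, the table on $C$ would be exact.

## 4 How General is this Behaviour?

We now determine what reward timing can do in an arbitrary MDP. A *re-timing* replaces $R_{t+1}$ by $R_{t+1}+\psi(S_t)-\psi(S_{t+1})$, with $\psi(S_H)=0$ (Ng et al., 1999). It shifts $J$ by the same constant for all policies.

Policy improvement only uses certain averages of $\hat q$. For a *test* $\zeta(s,a)$, define the bias
$$B(\zeta)=\sum_{s,a}\mu_\pi(s,a)\,\zeta(s,a)\,\big(q_\pi(s,a)-\hat q(s,a)\big).$$
If $\zeta$ is a directional derivative of $\log\pi_w$, then $B(\zeta)$ is the error of the AC update in that direction.

To compare $\pi$ with another policy $\pi'$, take
$$\zeta_{\pi'}(s,a)=\frac{\mu_{\pi'}(s,a)}{\mu_\pi(s,a)}-\frac{\mu_{\pi'}(s)}{\mu_\pi(s)}.$$
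The performance difference lemma (Kakade & Langford, 2002) gives
$$J(\pi')-J(\pi)=B(\zeta_{\pi'})+\Gamma(\pi'),\qquad \Gamma(\pi')=\sum_{s,a}\mu_{\pi'}(s)\big(\pi'(a|s)-\pi(a|s)\big)\hat q(s,a).\tag{2}$$
The policy $\pi$ is greedy if and only if $\Gamma(\pi')\le0$ for all $\epsilon$-soft $\pi'$. For the "if" direction, change $\pi$ at one state.

Set $\xi_t=\zeta(S_t,A_t)$ for action-values. Set $\xi_t=\zeta(S_{t-1},A_{t-1})$ and $\xi_0=0$ for state-values. The *hindsight function* of the test is
$$h_\zeta(x)=\mathbb E_\pi[Z_t\mid X_t=x],\qquad Z_t=\xi_t+(1-\lambda)\sum_{i<t}\xi_i.$$
It does not depend on the rewards. We abbreviate $h_{\zeta_{\pi'}}$ to $h_{\pi'}$.

For an error level $\sigma>0$, the *cost* of a function $h$ is
$$K(h)=\inf\Big\{\sigma\Big\|h-\sum_ig_i\Big\|+\sum_i\sqrt{\kappa\operatorname{size}(g_i)}\,\|g_i\|\Big\},$$
where the infimum is over finite, possibly empty, lists of functions of finite size.

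**Theorem 1.** Fix the dynamics, any size function, $\kappa$, $\lambda$, $\sigma$ and $\pi$. Consider fitted critics with $\|e\|\le\sigma$.

(i) For every test $\zeta$, the maximum of $B(\zeta)$ over all rewards and all such critics is exactly $K(h_\zeta)$. For state-values, it is attained by a re-timing of any given rewards.

(ii) For state-values and any given rewards, some re-timing makes $\pi$ greedy for such a critic if and only if
$$J(\pi')-J(\pi)\le K(h_{\pi'})\quad\text{for every }\epsilon\text{-soft }\pi'.$$

*Proof.* **Step 1: $B(\zeta)=\langle h_\zeta,e\rangle$.** For both types of critic, $B(\zeta)=\sum_t\mathbb E[\xi_t(G_t-f(X_t))]$. Let $\Lambda_t=G^\lambda_t-f(X_t)$. The definition of the $\lambda$-return gives
$$G_t-G_t^\lambda=G_{t+1}-G^\lambda_{t+1}+(1-\lambda)\Lambda_{t+1}.$$
Hence $G_t-f(X_t)=\Lambda_t+(1-\lambda)\sum_{j>t}\Lambda_j$, and so $B(\zeta)=\sum_t\mathbb E[Z_t\Lambda_t]$. By the Markov property, $Z_t$ and $\Lambda_t$ are independent given $X_t$. Their conditional means are $h_\zeta(X_t)$ and $e(X_t)$.

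**Step 2: the possible residuals form the compact convex set**
$$\mathcal E=\big\{e:\ \|e\|\le\sigma,\ \ |\langle e,g\rangle|\le\sqrt{\kappa\operatorname{size}(g)}\,\|g\|\ \text{ for all }g\text{ of finite size}\big\}.$$
Comparing a fitted $f$ with $f+\alpha g$ in (1) gives
$$0\le-2\alpha\langle e,g\rangle+\alpha^2\|g\|^2+\kappa\operatorname{size}(g).$$
Minimizing over $\alpha$ shows that $e\in\mathcal E$.

Conversely, let $e\in\mathcal E$. For every $g$ of finite size,
$$\|e-g\|^2+\kappa\operatorname{size}(g)-\|e\|^2\ge\big(\|g\|-\sqrt{\kappa\operatorname{size}(g)}\big)^2\ge0.$$
So $f=0$ is a fitted critic with residual $e$, provided its target equals $e$. Write $Pg(x)=\mathbb E_\pi[g(X_{t+1})\mid X_t=x]$ and $\bar r(x)=\mathbb E_\pi[R_{t+1}\mid X_t=x]$. The target of $f=0$ is the unique solution of $y=\bar r+\lambda Py$. It therefore suffices to pay $R_{t+1}=(e-\lambda Pe)(X_t)$. For state-values we can instead re-time the given rewards, by solving $\bar r+\psi-P\psi=e-\lambda Pe$ for $\psi$ backward in time.

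**Step 3: $\max_{e\in\mathcal E}\langle h,e\rangle=K(h)$.** The function $K$ is a seminorm. By Cauchy–Schwarz, each $e\in\mathcal E$ satisfies $\langle h,e\rangle\le K(h)$ for all $h$. Conversely, if $e$ satisfies all these inequalities, then taking $h=e$ and $h=\pm g$ shows that $e\in\mathcal E$. The Hahn–Banach theorem now gives the claim. This proves (i).

**Step 4.** By (2) and Steps 1 and 2, a re-timing as in (ii) exists if and only if
$$\min_{e\in\mathcal E}\ \max_{\pi'}\ \big[J(\pi')-J(\pi)-\langle h_{\pi'},e\rangle\big]\le0.$$
The bracket is affine in $e$, and affine in the vector $\mu_{\pi'}(\cdot,\cdot)$. As $\pi'$ ranges over $\epsilon$-soft policies, this vector ranges over the polytope defined by the flow equations and $\mu(s,a)\ge\epsilon\sum_{a'}\mu(s,a')$. We exchange the minimum and maximum by the minimax theorem, and apply Step 3. ∎

Part (ii) describes all policies that reward timing can make fixed points, with ties counted as greedy. Part (i) gives the corresponding statement for AC. With a state-value critic, some re-timing makes the update a descent direction if and only if $K(h_\zeta)>|\nabla J|^2$, where $\zeta=\nabla J\cdot\nabla\log\pi_w$.

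The empty list gives $K(h)\le\sigma\|h\|$. This is evaluation error times distribution mismatch, a bound of the kind proved by Munos (2003). Theorem 1 shows that only the part of the mismatch that the critic cannot represent does harm.

For linear approximation with subspace $V$, we have $K(h)=\sigma\operatorname{dist}(h,V)$. In Young and Sutton's worst-case example at $\rho=\frac12$, and for $\rho'>\rho$, one finds $\sigma^2=9/2$ and $\operatorname{dist}(h_{\pi'},V)=\sqrt2(\rho'-\rho)$. The actual bias is $3(\rho'-\rho)$, so their example attains the bound.

For networks, small cost is equivalent to approximation by a small network, up to polynomial factors.

**Proposition 3.** For every $g$,
$$K(h)\le\sigma\|h-g\|+\sqrt{\kappa\operatorname{size}(g)}\,\|g\|.\tag{3}$$
Conversely, if $K(h)\le\sigma\beta$ with $\beta>0$, then some $g$ of size at most $\sigma^2\|h\|^2/(\kappa\beta^2)$ has $\|h-g\|\le\beta$.

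*Proof.* Inequality (3) is immediate. For the converse, let $g$ minimize $\|h-g\|^2+\kappa'\operatorname{size}(g)$ with $\kappa'=\kappa\beta^2/\sigma^2$. Comparison with $0$ bounds its size. The residual $e=h-g$ is orthogonal to $g$, and satisfies the correlation inequalities of Step 2 at price $\kappa'$. If $\|e\|>\beta$, then $\sigma e/\|e\|\in\mathcal E$. Step 3 would give $K(h)\ge\sigma\|e\|>\sigma\beta$, a contradiction. ∎

## 5 When is a Polynomial Critic Enough?

Dynamics have *complexity at most $n$* if $H,m\le n$ and circuits of size at most $n$, supplied with fair coins, sample the first state and the transitions. Circuit size includes the inputs. A policy has complexity at most $n$ if such a circuit samples its action. A test has complexity at most $n$ if it takes values in $[-1,1]$ and such a circuit computes it in binary.

**Rewards are arbitrary, subject only to lying in $[-1,1]$.** The value function may therefore be far from every small network.

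**Theorem 2.** Fix a type of critic and $\lambda\in[0,1]$, other than action-values with $\lambda=1$. The following are equivalent.

(a) One-way functions do not exist.

(b) There is a polynomial $T$ with the following property, for all $n$ and $\epsilon$. Whenever the dynamics, the policy $\pi$ and the test $\zeta$ have complexity at most $n$, every fitted critic at a price $\kappa\le1/T(n)$ has $|B(\zeta)|\le1/n$.

(c) There is a polynomial $T$ with the following property, for all $n$ and $\epsilon$. Suppose the dynamics and the $\epsilon$-soft policies $\pi,\pi'$ have complexity at most $n$, and $\mu_{\pi'}(s,a)\le n\mu_\pi(s,a)$ everywhere. If $\pi$ is greedy for a fitted critic at a price $\kappa\le1/T(n)$, then $J(\pi)\ge J(\pi')-1/n$.

At $\kappa=1/T(n)$ the critic has polynomial size, by Lemma 1. We first show that conditional expectations are cheap under (a).

**Lemma 2.** Assume (a). Let a circuit of size $N$ output $(X,Z)$ from fair coins, with $Z\in[-1,1]$ in binary, and let $0<\beta<1$. Then a circuit of size $\mathrm{poly}(N,1/\beta)$ computes in binary a function $g$ with values in $[-1,1]$ and
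$$\mathbb E\big(g(X)-\mathbb E[Z|X]\big)^2\le\beta^2.$$
The polynomial does not depend on the circuit.

*Proof.* There is one polynomial in $n$ that bounds the size of the smallest $1/n$-inverter of every circuit of size at most $n$. Otherwise, for an increasing sequence $n_j$, some circuit of size at most $n_j$ would need an inverter larger than $n_j^j$. Fact 1 would then contradict (a).

Write $X=F(U)$, $Z=F'(U)$ and $h(x)=\mathbb E[Z|X=x]$. Take a $\beta^2/16$-inverter $M$ for $F$, of size $\mathrm{poly}(N,1/\beta)$. Let $\bar g(x)=\mathbb E[F'(M(x))]$, averaging over the coins of $M$. With $\phi=\operatorname{sign}(h-\bar g)$,
$$\mathbb E|h-\bar g|=\mathbb E[\phi(X)F'(U)]-\mathbb E[\phi(X)F'(M(X))]\le\beta^2/8.$$
Since $|h-\bar g|\le2$, we get $\mathbb E(h-\bar g)^2\le\beta^2/4$.

Now average $L$ independent runs of $F'\circ M$, where $L$ is the least power of two above $4/\beta^2$. The expected squared distance of this average from $\bar g$ is at most $\beta^2/4$. Fix coins that achieve this, and apply the triangle inequality. ∎

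*Proof of Theorem 2.*

**(a) implies (b).** For each $i\le t$, the pair $(X_t,\xi_i)$ is sampled by a circuit of size $\mathrm{poly}(n)$. Approximate each $\mathbb E[\xi_i|X_t]$ by Lemma 2, and combine the approximations with the coefficients in $Z_t$. A binary output is a linear combination of its bits. Using one copy of each circuit for each action, we obtain a threshold network $g$ with
$$\operatorname{size}(g)\le\mathrm{poly}(n,1/\beta),\qquad\|g\|\le H^{3/2},\qquad\|h_\zeta-g\|\le H^{3/2}\beta.$$
By Lemma 1 we may take $\sigma=H^{3/2}$. Theorem 1(i), applied to $\pm\zeta$, and (3) give
$$|B(\zeta)|\le H^3\beta+H^{3/2}\sqrt{\kappa\operatorname{size}(g)}.$$
Take $\beta=1/(2n^4)$. The right side is at most $1/n$ once $1/\kappa\ge4n^5\operatorname{size}(g)$.

**(a) implies (c).** We approximate $\zeta_{\pi'}$ by an efficient test. Fix $t$, toss a fair coin $Z\in\{0,1\}$, and run $\pi'$ if $Z=1$ and $\pi$ otherwise. Let $X$ be the state, or the state-action pair, at step $t$. Then
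$$p(x)=\mathbb E[Z|X=x]\in\Big[0,\frac n{n+1}\Big],\qquad \frac{\mu_{\pi'}(x)}{\mu_\pi(x)}=\frac{p(x)}{1-p(x)}.$$
Approximate $p$ by Lemma 2 and clip the result to this interval. On the interval, $p/(1-p)$ is $(n+1)^2$-Lipschitz. The law of $X$ also dominates $\mu_\pi/2$ at step $t$. Doing this for both ratios and all $t$, and rounding, gives a circuit $\tilde\zeta$ of size $\mathrm{poly}(n)$ with
$$|\tilde\zeta|\le n,\qquad\|\zeta_{\pi'}-\tilde\zeta\|\le1/(4n^3).$$
By Lemma 1 and Cauchy–Schwarz, $|B(\zeta_{\pi'}-\tilde\zeta)|\le1/(2n)$.

Divide $\tilde\zeta$ by the power of two in $[n,2n)$. Apply (b) with a polynomial $n'\ge4n^2$ that bounds the complexity of the resulting test. This gives $|B(\tilde\zeta)|\le1/(2n)$ for $\kappa\le1/T(n')$. If $\pi$ is greedy then $\Gamma(\pi')\le0$, and (2) proves the claim.

**Each of (b) and (c) implies (a).** Suppose one-way functions exist, and let $T$ be any candidate polynomial. Use the counterexample with $\epsilon=1/4$ and the pairs of Proposition 2(ii). Its dynamics have complexity at most some $n'=\mathrm{poly}(n)\ge n$. Set $\kappa=\min(1/T(n'),\delta/2)$. For large $n\in I$ the pair is $(\lceil1/\kappa\rceil,\delta)$-hiding, so Proposition 1 applies.

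At $\rho=\frac12$, take the test equal to $1$ at $(\mathsf A,r)$, $-1$ at $(\mathsf A,l)$ and $0$ elsewhere. Its bias is at least $\Delta$, which contradicts (b) for large $n$. The policy $\rho=\frac14$ is greedy for its fitted critics. The policy $\rho'=\frac34$ has $\mu_{\pi'}\le3\mu_\pi$ and is better by $\Delta/2$, which contradicts (c). ∎

Suppose the actor's score $\nabla\log\pi_w$ is polynomially bounded and efficiently computable. Applying (b) to its scaled and rounded coordinates shows that the AC update equals the true gradient within any inverse-polynomial tolerance. AC then ascends wherever the gradient exceeds that tolerance, so it inherits the reliability of MC policy-gradient.

Statement (c) is global. A policy that an efficient, covered policy clearly beats cannot remain a fixed point as the critic grows. The price in (c) depends on the complexity of $\pi$, so (c) does not cover a policy as large as its own critic.

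The positive direction only inverts the samplers of the given environment. It therefore applies to any environment whose samplers have small inverters, whether or not one-way functions exist. If the state records the whole episode so far, then $h_\zeta=Z_t$, and (b) holds with no assumption on the dynamics.

## 6 Monte Carlo Action-Values

For action-values with $\lambda=1$, the hindsight function is $\zeta$ itself. Theorem 1 and (3) give
$$|B(\zeta)|\le\sqrt{\kappa\operatorname{size}(\zeta)}\,\|\zeta\|$$
in every MDP, so (b) holds unconditionally. In this case we can also analyse API with no separate actor.

In round $i$, let $\pi_i$ give probability $\epsilon$ to each action other than $d_i(s)$, starting from any decision rule $d_0$. The critic's networks receive a one-hot encoding of $d_i(s)$ along with the state. The next rule $d_{i+1}(s)$ is the first maximizer of the fitted $f(s,\cdot)$.

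Let $\pi^*$ be an $\epsilon$-soft policy of this form that is optimal from every state among $\epsilon$-soft policies, and let $d^*$ be its rule. Let $W$ satisfy $\mu_{\pi'}(s)\le W\mu_\pi(s)$ for all states, all policies $\pi'$ and all $\epsilon$-soft $\pi$. One may always take $W=\epsilon^{-H}$.

**Theorem 3.** Suppose that at each time step the indicators $\mathbb 1[d^*(s)=a]$ are units of a network with $k$ units. Then, for arbitrary dynamics and rewards, and every round $i\ge H$,
$$J(\pi^*)-J(\pi_i)\le\big((1+W)^H-1\big)\eta,\qquad\eta=\sqrt{2\kappa(k+3m^2)/\epsilon}.$$

*Proof.* Fix a round $i$ and a step $t$. On step $t$ define
$$g(s,a)=\frac{\mathbb 1[a=d^*(s)]-\mathbb 1[a=d_{i+1}(s)]}{\pi_i(a|s)},$$
and set $g=0$ elsewhere. Then $\|g\|^2\le2/\epsilon$.

To compute $f+\alpha g$, extend a smallest network for $f$ by:

- $m(m-1)/2$ units comparing its outputs;
- $m$ units for the indicators of $d_{i+1}$;
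- $k$ units for $d^*$;
- $2m$ conjunctions with the inputs $\mathbb 1[d_i(s)=a]$, which determine $\pi_i(a|s)$.

This adds at most $k+3m^2$ units. The comparison in Step 2 of Theorem 1 now gives $\langle q_{\pi_i}-f,g\rangle\le\eta$. Also $\langle f,g\rangle\le0$, because $d_{i+1}$ maximizes $f$. Hence
$$\mathbb E_{\pi_i}\big[q_{\pi_i}(S_t,d^*(S_t))-q_{\pi_i}(S_t,d_{i+1}(S_t))\big]\le\eta.\tag{4}$$

Write $q^*=q_{\pi^*}$ and $\omega_i(s)=q^*(s,d^*(s))-q^*(s,d_i(s))\ge0$. Let $L^i_t$ be the maximum of $\mathbb E[\omega_i(S_t)]$ over all policies. By the performance difference lemma, $v_{\pi^*}(s)-v_{\pi_i}(s)$ is at most the expected sum of $\omega_i$ along $\pi_i$ from $s$. Consequently,
$$\mathbb E_{\pi_i}\big[(q^*-q_{\pi_i})(S_t,d^*(S_t))\big]\le\sum_{j>t}L^i_j.$$
Add this to (4), and use $q_{\pi_i}\le q^*$ at the action $d_{i+1}(S_t)$. This yields $\mathbb E_{\pi_i}[\omega_{i+1}(S_t)]\le\eta+\sum_{j>t}L_j^i$. Since $\omega_{i+1}\ge0$, a change of measure gives
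$$L^{i+1}_t\le W\Big(\eta+\sum_{j>t}L^i_j\Big).$$
Backward induction on $t$ shows that $L^i_t\le W\eta(1+W)^{H-1-t}$ for all $i\ge H-t$. Summing over $t$ bounds $J(\pi^*)-J(\pi_i)$. ∎

For fixed $H,m,\epsilon$ and target accuracy, and rewards in $[-1,1]$, each critic therefore needs only $O(k)$ units. Every fixed point is near-optimal, and so is every policy in the region of oscillation. The last part of the proof follows policy search by dynamic programming (Bagnell et al., 2003). Krishnamurthy et al. (2025) show that this method also amplifies errors when only the optimal policy is assumed representable.

## 7 Conclusion

The size a critic needs for reliable greedification, across all rewards, is set by the cost of inferring past behaviour from its input. For state-values and for bootstrapped action-values, this cost is polynomial in every efficiently simulable environment exactly when one-way functions do not exist. If they exist, as is widely believed, then no method of learning a polynomial-size representation of the state can rule out convergence to the worst policy while fitting the values well.

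The results also identify remedies. One can give the critic enough of the past, or use MC action-values. In either case the critic can be safe while remaining very inaccurate.

Our positive results assume exact minimization of a penalized population loss, and the bound in Theorem 3 is exponential in the horizon. Whether gradient descent finds critics with the same property remains open. The counterexample applies to every training method that fits as well as a two-entry table.
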